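\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{innerc}{Condition}
\newenvironment{mycondi}[1]{\renewcommand\theinnerc{#1}\innerc}{\endinnerc}
\newtheorem{innera}{Assumption}
\newenvironment{myas}[1]{\renewcommand\theinnera{#1}\innera}{\endinnera}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cc}{\mathcal{C}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{On Rank Affinity, Dominance Preservation,\\
and the Number of Instrument Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
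\maketitle

\begin{abstract}
Han and Xu (2023) weaken rank similarity in several steps and argue that richer instruments can pay for weaker assumptions. This paper computes the price of the steps. Suppose that outcomes are continuous, selection is monotone, and outcome densities are strictly totally positive of order four across compliance groups. Then the counterfactual distribution of the treated is point identified if and only if the instrument takes at least two values under rank similarity, three under rank linearity, and four under two-way preservation of stochastic dominance. Under Han and Xu's two one-way conditions imposed together, it is identified if and only if there are at least five values and their bounding programs are feasible. For stochastically ordered types that satisfy a convexity condition, we also show that two-way preservation is equivalent to \emph{rank affinity}, which is strictly weaker than rank linearity. Finally, consider smooth and nondegenerate threshold-crossing models whose propensity score varies over a short interval of length $\delta$. The minimax estimation error is of order $\min\{1,n^{-1/2}\delta^{-k}\}$, with $k=1,2,3$ under rank similarity, linearity and affinity. Further instrument values do not improve this rate.
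\end{abstract}

\section{Introduction}

This paper asks how much variation an instrumental variable (IV) must have to make up for a given relaxation of rank similarity. The question comes from \citet{HX23}, who place a chain of conditions below the rank similarity of \citet{CH05}:
\[
\text{rank similarity}\ \Longrightarrow\ \text{rank linearity}\ \Longrightarrow\ \text{S}^{*}\ \Longrightarrow\ \text{S}_{1}\text{ and S}_{0}.
\]
Condition S$^{*}$ says that two mixtures of unobserved types are ordered by first-order stochastic dominance (FOSD) in the treated outcome $Y_1$ exactly when they are so ordered in the untreated outcome $Y_0$. Condition S$_{1}$ keeps one direction, for treated subpopulations only. Condition S$_{0}$ keeps the other, for untreated subpopulations only. Han and Xu use the last two conditions to derive bounds. They obtain point identification when one observed distribution function is an exact linear combination of others. With a continuous outcome this can fail for every finite number $L$ of instrument values, which may suggest that a discrete IV yields only bounds once rank similarity is given up.

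We show instead that \emph{each arrow in the chain costs exactly one instrument value}. With continuous outcomes, monotone selection and a total positivity condition, the four assumptions point identify the quantile treatment effects (QTE) on the treated from $L=2,3,4,5$ onward, respectively. The last case also needs Han and Xu's two bounding programs to be feasible, and their upper and lower bounds then coincide. Below each threshold, identification fails at every such data generating process (DGP), even one in which ranks happen to be similar. The first threshold is classical. The other three are, to our knowledge, new. We also give sufficient conditions that involve only observable distributions and do not assume monotone selection.

The main step is to turn an ordinal condition into an equation. Let $F_d(y|t)$ be the distribution function (CDF) of $Y_d$ for type $t$. If types are stochastically ordered and a convexity condition holds, Condition S$^{*}$ is equivalent to
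\begin{equation}
F_0(y|t)=\mu(y)+\lambda(y)F_1(\psi(y)|t),\label{eq:RA}
\end{equation}
which we call \emph{rank affinity}. For an illustration, let a four-valued IV create three complier groups with CDFs $F_d^1,F_d^2,F_d^3$. These are identified for both $d$. Differences remove $\mu$ and a ratio removes $\lambda$:
\[
\frac{F_0^3-F_0^1}{F_0^2-F_0^1}(y)=\frac{F_1^3-F_1^1}{F_1^2-F_1^1}(\psi(y)).
\]
When the ratio is monotone, this determines $\psi$, and then $\lambda$ and $\mu$. Equation \eqref{eq:RA} now delivers the untreated outcomes of always-takers. The intercept $\mu$ cannot be dropped, so the result also corrects the equivalence between S$^*$ and rank linearity stated by \citet{HX23}.

There is a second price, paid in instrument strength. Suppose that selection follows a threshold-crossing rule and the propensity score is confined to a short interval of length $\delta$. Over smooth and nondegenerate classes, consistent estimation is possible exactly when the sample size is large relative to $\delta^{-2}$ under rank similarity, $\delta^{-4}$ under rank linearity, and $\delta^{-6}$ under rank affinity. Placing more instrument values in the interval does not change these orders.

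The closest earlier work is \citet{HX23} and its revision, \citet{HX25}. The revision strengthens the preservation conditions by allowing an additive constant, develops asymptotic theory for the estimated bounds, and discusses point identification as $L\to\infty$. We use the 2023 definitions and treat the revised two-way condition in Remark \ref{rem:2025}. Under rank similarity, recovering $\psi$ from compliers and applying it to other groups is the approach of \citet{VX17} and \citet{W20}; see \citet{M20} for sharp bounds. \citet{CFHW24} identify QTEs with a binary IV under a copula restriction that is not nested with rank similarity. \citet{BMW17} match the number of instrument values to the number of parameters in a marginal treatment effect curve, and \citet{R25} studies such extrapolation with weak IVs. Here the dependence of each outcome on the type is nonparametric.

Two of our tools are borrowed. The passage from inequalities to equations adapts the proof of the theorem of \citet{K60}, by which a positive linear operator that fixes $1$, $x$ and $x^2$ fixes every continuous function on a compact interval. Pinning down a monotone map through crossings of CDFs is in the spirit of \citet{DF15} and \citet{T15}.

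Section \ref{sec:cond} states the conditions and characterizes two-way preservation. Section \ref{sec:id} derives the thresholds for $L$, and Section \ref{sec:rate} the minimax rates. The Appendix contains the proofs.

\section{Key Conditions and Rank Affinity}\label{sec:cond}

We observe $(Y,D,Z)$, where $Y=DY_1+(1-D)Y_0$ and $D=h(Z,\eta)\in\{0,1\}$ for an unobserved type $\eta$ of any dimension. The IV takes the values $z_1,\dots,z_L$, each with positive probability. Covariates are held fixed and suppressed. Let $D_\ell\equiv h(z_\ell,\eta)$, $p_\ell\equiv E[D_\ell]$ and $F_d(y|t)\equiv P[Y_d\le y|\eta=t]$. The following assumption is maintained throughout.

\begin{myas}{Z}
For $d\in\{0,1\}$, $Z\perp(Y_d,\eta)$. The $p_\ell$ lie in $(0,1)$ and are not all equal. The outcome $Y_d$ takes values in a known open interval $\Y_d$, possibly unbounded, on which $F_{Y_d}$ is strictly increasing. Each $F_d(\cdot|t)$ is continuous.
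\end{myas}

The QTE on the treated is $Q_{Y|D}(\tau|1)-Q_{Y_0|D}(\tau|1)$, so the object to be identified is $F_{Y_0|D}(\cdot|1)$, or equivalently $F_{Y_0}$. We call it \emph{identified under a condition} if it is the same for all DGPs that satisfy Assumption Z and that condition and generate the observed law of $(Y,D,Z)$. Results for the untreated follow by exchanging the two treatment labels.

\subsection{Stating the Conditions}

For an integrable function $v=v(\eta)$, define the continuous functions
\[
v_d(y)\equiv E[v(\eta)F_d(y|\eta)],\qquad y\in\Y_d .
\]
Call $v$ a \emph{contrast} if $E[v]=0$. A contrast is a multiple of the difference between two weightings of the types, and $v_d\ge0$ says that the two mixtures are ordered by FOSD in $Y_d$.\footnote{We write weights as densities with respect to the law of $\eta$. Inequalities between functions hold on their whole domain.} Let $\V_1$ be the space of contrasts of the form $\sum_\ell\gamma_\ell D_\ell$, and $\V_0$ the space of contrasts of the form $\sum_\ell\gamma_\ell(1-D_\ell)$. In this notation, the conditions of \citet{HX23} read as follows.

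\begin{mycondi}{S$^{*}$}
For every contrast $v$, $v_1\ge0$ if and only if $v_0\ge0$.
\end{mycondi}

\begin{mycondi}{S$_{1}$}
For every $v\in\V_1$, $v_1\ge0$ implies $v_0\ge0$.
\end{mycondi}

\begin{mycondi}{S$_{0}$}
For every $v\in\V_0$, $v_0\ge0$ implies $v_1\ge0$.
\end{mycondi}

\begin{definition}[Rank Affinity]
Rank affinity holds if there are a homeomorphism $\psi:\Y_0\to\Y_1$ and continuous functions $\lambda>0$ and $\mu$ such that, for almost every $t$, \eqref{eq:RA} holds for all $y\in\Y_0$.
\end{definition}

\emph{Rank linearity} is the case in which $\psi$ is increasing and $\mu=0$. \emph{Rank similarity} requires in addition that $\lambda=1$. Under rank affinity every contrast satisfies
\begin{equation}
v_0=\lambda\cdot(v_1\circ\psi),\label{eq:transport}
\end{equation}
so rank affinity lies between rank linearity and Condition S$^*$.

\subsection{Characterizing Two-Way Preservation}

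A converse needs some ordered mixtures to exist, since Condition S$^*$ is otherwise vacuous. Three suitable contrasts are enough.

\begin{definition}[Test Triple]
Contrasts $(a,b)$ form a monotone pair if, for both $d$, $a_d>0$ and $s_d\equiv b_d/a_d$ is strictly monotone. Contrasts $(a,b,c)$ form a test triple if $(a,b)$ is a monotone pair and, for at least one $d$, $c_d/a_d$ is a strictly convex or strictly concave function of $s_d$. We then say that the triple is curved for $Y_d$.
\end{definition}

After division by $a_d$, the three functions play the roles of $1$, $x$ and $x^2$. Four groups of types that are ordered in the same direction in both outcomes, and whose densities are strictly totally positive, supply a test triple (Lemma \ref{lem:reg}).

\begin{theorem}\label{thm:char}
Suppose that a test triple exists.
\begin{enumerate}
\item[(i)] Condition S$^*$ holds if and only if there are a homeomorphism $\psi:\Y_0\to\Y_1$ and a continuous $\lambda>0$ such that \eqref{eq:transport} holds for every contrast with $v_0\ge0$ or $v_1\ge0$.
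\item[(ii)] Suppose also that $\eta$ is scalar and that $F_1(y|t)$ is nonincreasing in $t$ for every $y$. Then Condition S$^*$ is equivalent to rank affinity, and $(\psi,\lambda,\mu)$ is unique.
\end{enumerate}
\end{theorem}

\begin{remark}[The Intercept]
Let $F_0(y|t)=\{F_1(y|t)+F_{Y_1}(y)\}/2$, so that half of the population redraws its outcome. This satisfies \eqref{eq:RA} with $\mu\neq0$. Under the hypotheses of part (ii), uniqueness rules out rank linearity. Theorems 3.3 and E.1 of \citet{HX23} state that S$^*$ implies rank linearity under a spanning hypothesis. The proof of the former applies that hypothesis to step functions, which are not integrable combinations of continuous CDFs. The latter concerns discrete outcomes and needs an intercept as well. Take two types and a binary outcome, with $F_1(0|\cdot)=(1/4,3/4)$ and $F_0(0|\cdot)=(3/8,5/8)$. Spanning and two-way preservation hold, but the two vectors are not proportional. The reason is that contrasts cannot detect a term common to all types.
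\end{remark}

\begin{remark}[The Revised Condition]\label{rem:2025}
Condition S of \citet{HX25} requires that $\alpha+v_1\ge0$ if and only if $\alpha+v_0\ge0$, for all constants $\alpha$ and all integrable $v$. Suppose that the CDF of $Y_1$ in some mixture of types is a strictly convex function of $F_{Y_1}$. Then this condition is equivalent to rank similarity, without the spanning hypothesis of their Lemma 2.1. Indeed, Lemma \ref{lem:kor} uses only linearity and continuity, so it applies to the functions $\alpha+v_d$. Take $a_d=1$, $b_d=F_{Y_d}$, and $c$ equal to that mixture. Part (iv) of the lemma, applied to $E|v|+v_d\ge0$, gives $v_0=v_1\circ F_{Y_1}^{-1}\circ F_{Y_0}$ for every $v$.
\end{remark}

\subsection{A Structural Model}

Rank affinity arises when a common latent outcome is censored at random.

\medskip
\noindent\textbf{Model F (Floors and Ceilings).} $Y_d=q_d(\min\{\max\{U,\underline V_d\},\overline V_d\})$, where $q_d:\mathbb R\to\Y_d$ is an increasing homeomorphism and $U$ is continuously distributed given $\eta$. The limits $\underline V_d\le\overline V_d$ are jointly independent of $(U,\eta)$. They may be infinite, have no atoms in $\mathbb R$, and satisfy $P[\underline V_d\le u<\overline V_d]>0$ for all $u$.
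\medskip

In this model
\[
F_d(q_d(u)|t)=P[\overline V_d\le u]+P[\underline V_d\le u<\overline V_d]\,P[U\le u|\eta=t].
\]
Eliminating the last probability gives \eqref{eq:RA} with the increasing map $\psi=q_1\circ q_0^{-1}$. With floors alone we obtain rank linearity, as in Model 3 of \citet{HX23}.

\begin{example}[Job Training]
Let $U$ be earning capacity, on which workers select into training. An outside offer puts a floor under earnings, and a plant closure puts a ceiling on them. Training may change the distributions of both in unknown ways, and neither potential outcome has to be the noisier one. Model F requires these events to be unrelated to capacity and to the propensity to train.
\end{example}

\section{Point Identification and the Number of Instrument Values}\label{sec:id}

\subsection{Sufficient Conditions on Observables}

For $v=\sum_\ell\gamma_\ell D_\ell$, Assumption Z gives
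\begin{equation}
\begin{aligned}
v_1(y)&=\sum_\ell\gamma_\ell P[Y\le y,D=1|Z=z_\ell],\\
v_0(y)&=F_{Y_0}(y)\sum_\ell\gamma_\ell-\sum_\ell\gamma_\ell P[Y\le y,D=0|Z=z_\ell].
\end{aligned}\label{eq:obs}
\end{equation}
Hence both functions are observable on $\W\equiv\{\sum_\ell\gamma_\ell D_\ell:\sum_\ell\gamma_\ell=0\}$. Let
\[
\Cc\equiv\{v\in\W:E[v]=0\},\qquad\Gamma\equiv\{g\in\W:E[g]=1\}.
\]
The space $\Cc$ of complier contrasts lies in $\V_0\cap\V_1$ and has dimension at most $L-2$. Also let $m\equiv\sum_\ell P[Z=z_\ell]D_\ell/P[D=1]$, so that $m_d=F_{Y_d|D}(\cdot|1)$. The bounds in Corollary 2.1 of \citet{HX23} are
\begin{equation}
LB(y)\equiv\sup_{g\in\Gamma:\ g_1\le m_1}g_0(y),\qquad
UB(y)\equiv\inf_{g\in\Gamma:\ g_1\ge m_1}g_0(y).\label{eq:LP}
\end{equation}
Condition S$_1$ gives $LB\le m_0\le UB$, because $g-m\in\V_1$.

Call a two-dimensional subspace of $\W$ a \emph{finitely crossing plane} if $v_1$ has finitely many zeros in $\Y_1$ for each of its nonzero elements $v$.

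\begin{theorem}\label{thm:suff}
The distribution $F_{Y_0|D}(\cdot|1)$ is identified
\begin{enumerate}
\item[(a)] under rank linearity, if $L\ge3$ and $\W$ contains a finitely crossing plane;
\item[(b)] under rank affinity with increasing $\psi$, if $L\ge4$ and $\Cc$ contains a finitely crossing plane;
\item[(c)] under Condition S$^*$, if $L=4$ and there is a test triple $(a,b,c)$, curved for $Y_1$, with $a,b\in\Cc$ and $c\in\V_1$;
\item[(d)] under Conditions S$_1$ and S$_0$, if $L\ge5$, $\Cc$ contains a test triple $(a,b,c)$, and both programs in \eqref{eq:LP} are feasible. In this case $LB=UB$.
\end{enumerate}
In each case there are identified functions $\psi$ and $\lambda$ such that
\begin{equation}
F_{Y_0|D}(y|1)=g_0(y)+\lambda(y)\big\{P[Y\le\psi(y)|D=1]-g_1(\psi(y))\big\},\label{eq:formula}
\end{equation}
where $g\in\Gamma$ is arbitrary in (a)--(c) and feasible for one of the programs in (d). In (c) and (d), $\psi=s_1^{-1}\circ s_0$ and $\lambda=a_0/(a_1\circ\psi)$.
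\end{theorem}

By \eqref{eq:obs}, the hypotheses following each ``if'' concern only the law of $(Y,D,Z)$. Defiers are allowed. Part (c) applies to any four values of a richer IV, since discarding values does not change $F_{Y_0}$. In particular, two binary IVs can suffice for Model F or for Condition S$^*$.

The proof explains why (d) needs one more value than (c). Under S$^*$, dominance is preserved in both directions for contrasts that involve always-takers, so such a contrast can complete the test triple. Under S$_1$ and S$_0$, we have both directions on $\Cc$. Fitting three contrasts into $\Cc$ takes $L-2\ge3$.

\subsection{Exact Thresholds}

To show that no value can be spared, we consider DGPs with the monotone selection of \citet{IA94}.

\begin{myas}{R}
(i) $\eta$ is uniform on $(0,1)$ and $D_\ell=1\{\eta\le p_\ell\}$, where $0\equiv p_0<p_1<\dots<p_L<p_{L+1}\equiv1$. (ii) For $j=0,\dots,L$, the CDF $F_d^j$ of $Y_d$ in the group $\{p_j<\eta\le p_{j+1}\}$ has a continuous density $f_d^j$ on $\Y_d$. For each $d$ and $k\le4$, every nontrivial linear combination of $k$ of these densities has at most $k-1$ zeros in $\Y_d$.
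\end{myas}

Group $0$ consists of always-takers, group $L$ of never-takers, and the others of compliers. For $k=1$, part (ii) says that densities are positive. For $k=2$, it says that likelihood ratios are strictly monotone. The zero counts hold whenever $f_d^j(y)$ is strictly totally positive of order four in $(y,j)$. This includes continuous one-parameter exponential families whose natural statistic is strictly monotone in $y$ and whose natural parameter is strictly monotone in $\eta$ \citep{K68}.

\begin{theorem}\label{thm:ladder}
Suppose that the true DGP satisfies Assumption R and the condition in a given row below. Then $F_{Y_0|D}(\cdot|1)$ is identified under that condition if and only if the requirement in the same row holds.
\begin{center}\upshape
\begin{tabular}{ll}
\hline
Condition & Requirement\\
\hline
Rank similarity & $L\ge2$\\
Rank linearity & $L\ge3$\\
S$^*$, or rank affinity & $L\ge4$\\
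S$_1$ and S$_0$ & $L\ge5$, and both programs in \eqref{eq:LP} are feasible\\
\hline
\end{tabular}
\end{center}
When the requirement fails, identification fails even among DGPs with monotone selection and positive continuous densities.
\end{theorem}

\begin{example}[Exponential Tilts]\label{ex:tilt}
Let R(i) hold, and let both outcomes have density proportional to $e^{ty}$ on $(0,1)$ given $\eta=t$. By Descartes' rule of signs for Laplace transforms, a nontrivial combination of $k$ group densities has at most $k-1$ real zeros, counting multiplicity. So R(ii) holds. For $L\ge3$ both programs are feasible. To see this, note that $F_1^1-F_1^2$ is positive on $(0,1)$ with nonzero slope at both ends, so a multiple of it dominates $|g_1-m_1|$ for any $g\in\Gamma$. These properties survive small $C^3$ perturbations of the group densities, because the zero counts follow from nonvanishing Wronskians on $[0,1]$ \citep[Ch.~XI]{KS66}. In contrast, Theorem A.1 of \citet{HX23} requires $g_1=m_1$ for some $g\in\Gamma$. Here this fails for every $L$, since the group densities are linearly independent.
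\end{example}

\begin{remark}[Feasibility]
The extra requirement in the last row matters. Suppose that $Y_1$ and $\Phi^{-1}(\eta)$ are jointly normal with nonzero correlation. In one tail, the ratio of the always-takers' tail probability to that of any complier group diverges. One of the programs is then infeasible for every $L$. The first three rows need no tail condition.
\end{remark}

\section{Estimation and the Strength of Instruments}\label{sec:rate}

We now let the researcher choose any number of instrument values but limit how far they move the propensity score. Let $\eta$ be uniform on $(0,1)$ and $D=1\{\eta\le p(Z)\}$. Fix $0<t_0<t_1<1$. A \emph{design of strength $\delta$} consists of a distribution of $Z$ and propensity scores in $[t_0,t_0+\delta]$. The target is $\theta^\circ\equiv F_{Y_0}(y^\circ)$ for a fixed $y^\circ\in\Y_0$, and the data are $n$ independent draws of $(Y,D,Z)$.

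Index rank similarity, rank linearity and rank affinity by $k=1,2,3$. Define
\[
G_{-1}\equiv1,\qquad G_j(u)\equiv\partial_t^jF_1(u|t_0)\ \ (j\ge0),\qquad A(u)\equiv\frac1{t_0}\int_0^{t_0}F_1(u|t)dt,
\]
and
\[
\sigma_k\equiv\frac{G_{k-1}}{G_{k-2}},\qquad\rho_1\equiv A,\qquad\rho_2\equiv\frac{A}{G_0},\qquad\rho_3\equiv\frac{A-G_0}{G_1}.
\]
The function $\sigma_k$ is a local version of the complier ratio that identifies $\psi$. The function $\rho_k$ governs how the target responds to $\psi$.

Fix a compact interval $K\subset\Y_1$ and $B>1$. Let $\mathcal P_k$ be the set of pairs $(F_0,F_1)$ that satisfy model $k$ and the following restrictions:
\begin{itemize}
\item $\psi(y^\circ)\in K$ and $\lambda(y^\circ)\in[1/B,B]$;
\item $F_1$ has continuous partial derivatives up to order four, bounded by $B$, on $K\times[t_0,t_1]$, and $A$ is $B$-Lipschitz on $K$;
\item $|G_{k-2}|\ge1/B$ and $|\sigma_k'|\ge1/B$ on $K$.
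\end{itemize}
The lower bound needs one nondegenerate member of the class.

\begin{myas}{N}
$\mathcal P_k$ contains a rank similar pair such that $u^\circ\equiv\psi(y^\circ)$ is interior to $K$, $F_1$ is infinitely differentiable with $\partial_uF_1>0$ on $K\times[0,1]$, and $\rho_k'(u^\circ)\ne0$.
\end{myas}

In Example \ref{ex:tilt}, $G_0>0>G_1$ on $(0,1)$, and $\sigma_k$ and $\rho_k$ are analytic and nonconstant. Assumption N therefore holds for all $y^\circ$ outside a discrete set, when $K$ is a small neighborhood of $y^\circ$ and $B$ is large.

\begin{theorem}\label{thm:rate}
Let $k\in\{1,2,3\}$ and suppose that Assumption N holds. There are $c,C,\delta_0>0$ such that, for all $n\ge1$ and $0<\delta\le\delta_0$,
\[
c\min\Big\{1,\frac1{\sqrt n\,\delta^k}\Big\}\le\inf\sup_{\mathcal P_k}E|\hat\theta-\theta^\circ|\le C\min\Big\{1,\frac1{\sqrt n\,\delta^k}\Big\},
\]
where the infimum is over all designs of strength $\delta$ and all estimators. The upper bound is attained with $L=k+1$ equally likely instrument values whose propensity scores are equally spaced from $t_0$ to $t_0+\delta$.
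\end{theorem}

The estimator adds two linear parameters to the moment condition implied by rank similarity. For $\vartheta=(\theta,\mu,\lambda,u)$, let
\begin{equation}
R_\ell(\vartheta)\equiv P[Y\le y^\circ,D=0|Z=z_\ell]+\lambda P[Y\le u,D=1|Z=z_\ell]+\mu p_\ell-\theta.\label{eq:moment}
\end{equation}
By \eqref{eq:RA}, every $R_\ell$ vanishes at $\vartheta^\circ\equiv(\theta^\circ,\mu(y^\circ),\lambda(y^\circ),\psi(y^\circ))$. Form $\hat R_\ell$ by replacing each conditional probability, including $p_\ell$, with $k+1$ times the corresponding joint sample frequency. Then minimize $\max_\ell|\hat R_\ell|$ over $[0,1]\times[-B,1]\times[1/B,B]\times K$, imposing $\mu=0$ if $k\le2$ and $\lambda=1$ if $k=1$. For each $u$ this is a linear program.

\begin{remark}[Data Collection]
For fixed $\delta\le\delta_0$, all three rates are $n^{-1/2}$. Halving $\delta$ changes the order of the required sample size by a factor of $4$, $16$ or $64$. The lower bound for $k=3$ also holds over the larger models defined by S$^*$, by S$_1$ and S$_0$, or by S$_1$ alone. Thus many instrument values cannot make up for a narrow range of the propensity score.
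\end{remark}

\appendix
\section{Proofs}

\subsection{Two Lemmas}

We say that dominance is \emph{preserved both ways} on a space of contrasts if $v_1\ge0\Leftrightarrow v_0\ge0$ on that space. Part (iii) of the first lemma is Korovkin's argument. Part (ii) shows that two-way preservation supplies its premise.

\begin{lemma}\label{lem:kor}
Let $(a,b)$ be a monotone pair, with dominance preserved both ways on $\spn(a,b)$.
\begin{enumerate}
\item[(i)] The functions $s_0$ and $s_1$ have the same range $J$. With $\psi\equiv s_1^{-1}\circ s_0$ and $\lambda\equiv a_0/(a_1\circ\psi)$, both $a$ and $b$ satisfy \eqref{eq:transport}.
\end{enumerate}
Suppose further that $(a,b,c)$ is a test triple, with dominance preserved both ways on $\mathcal E\equiv\spn(a,b,c)$. Let $r$ be a contrast.
\begin{enumerate}
\item[(ii)] Every element of $\mathcal E$ satisfies \eqref{eq:transport}.
\item[(iii)] If $r_1\ge0$, then $\sup\{w_0(y):w\in\mathcal E,\ w_1\le r_1\}=\lambda(y)r_1(\psi(y))$ for all $y\in\Y_0$.
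\item[(iv)] If dominance is preserved both ways on $\spn(a,b,c,r)$, and $r_0\ge0$ or $r_1\ge0$, then $r$ satisfies \eqref{eq:transport}.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The range $J_d$ of $s_d$ is an open interval. For $x\in\mathbb R$, $b_d-xa_d\ge0$ if and only if $x\le\inf J_d$. Likewise, $xa_d-b_d\ge0$ if and only if $x\ge\sup J_d$. Hence $J_0=J_1$. The rest follows from the definitions.

From now on, write $\tilde v_d\equiv(v_d/a_d)\circ s_d^{-1}$, a continuous function on $J$. Then $\tilde a_d=1$ and $\tilde b_d(s)=s$. Also, $v_d\ge0$ is equivalent to $\tilde v_d\ge0$, and \eqref{eq:transport} is equivalent to $\tilde v_0=\tilde v_1$.

(ii) We must show that $\tilde c_0=\tilde c_1$. After exchanging the outcomes or changing the sign of $c$ if necessary, $\kappa\equiv\tilde c_1$ is strictly convex. For $x\in J$, let $l_x$ be a supporting line of $\kappa$ at $x$, and let $q_x\equiv\kappa-l_x$. This function is convex, zero at $x$ and positive elsewhere. Consequently,
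\begin{equation}
q_x\text{ is bounded away from zero outside any neighborhood of }x.\label{eq:peak}
\end{equation}
Subtracting a combination of $a$ and $b$ from $c$ gives $w\in\mathcal E$ with $\tilde w_d=\tilde c_d-l_x$ for both $d$. Since $\tilde w_1=q_x\ge0$, we have $\tilde w_0\ge0$. Evaluating at $x$ yields $\tilde c_0(x)\ge\kappa(x)$. As $x$ was arbitrary, $\tilde c_0\ge\kappa$ on $J$, and so $\tilde w_0\ge q_x$.

Suppose that $\tilde c_0(x)>\kappa(x)$ for some $x$. Then $\tilde w_0(x)>0$. By continuity near $x$ and \eqref{eq:peak} away from $x$, there is $\varepsilon>0$ with $\tilde w_0\ge\varepsilon$ on $J$. Thus $(w-\varepsilon a)_0\ge0$, whereas $\tilde w_1(x)-\varepsilon<0$. This contradicts preservation from $Y_0$ to $Y_1$.

(iii) By (ii), the claim is that $\sup\{\tilde w_1(x):w\in\mathcal E,\ \tilde w_1\le\tilde r_1\}=\tilde r_1(x)$ for every $x\in J$. Only ``$\ge$'' needs proof. Fix $\varepsilon>0$. For each $M\ge0$ there is $w\in\mathcal E$ with $\tilde w_1=\tilde r_1(x)-\varepsilon-Mq_x$. On a neighborhood of $x$ that does not depend on $M$, continuity gives $\tilde w_1\le\tilde r_1$. Outside it, \eqref{eq:peak} gives $\tilde w_1\le0\le\tilde r_1$ for large $M$. Finally, $\tilde w_1(x)=\tilde r_1(x)-\varepsilon$.

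(iv) By preservation, both $r_0$ and $r_1$ are nonnegative. For $w\in\mathcal E$, $w_1\le r_1$ implies $w_0\le r_0$, so (iii) gives $\tilde r_0\ge\tilde r_1$. The hypotheses are symmetric in the two outcomes, so the reverse inequality also holds.
\end{proof}

Under Assumption R, let $e^j$ be the indicator of group $j$ divided by its probability, so that $e^j_d=F_d^j$. Then $\W=\spn(e^1,\dots,e^{L-1})$. The space $\V_1$ consists of the contrasts among groups $0,\dots,L-1$, and $\V_0$ of those among groups $1,\dots,L$.

\begin{lemma}\label{lem:reg}
Let Assumption R hold and $k\le4$. A nontrivial combination of $k$ of the CDFs $F_d^0,\dots,F_d^L$ has at most $k-1$ zeros in $\Y_d$, and at most $k-2$ if its coefficients sum to zero. For distinct groups $i,j,j',j''$, let $a=\pm(e^j-e^i)$, $b=e^{j'}-e^i$ and $c=e^{j''}-e^i$. The sign can be chosen so that $a_1>0$. If then $a_0\ge0$, $(a,b)$ is a monotone pair, and $(a,b,c)$ is a test triple curved for both outcomes. The claim about $(a,b)$ needs only three groups.
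\end{lemma}

\begin{proof}
The combination tends to zero at the lower end of $\Y_d$. It also does so at the upper end if the coefficients sum to zero. Rolle's theorem and R(ii) give the two counts. Hence $a_d$ has no zero. For each $x$, $b_d-xa_d$ has at most one zero, so the continuous function $s_d$ is injective and therefore strictly monotone. Likewise, the graph of $c_d/a_d$ against $s_d$ meets each line at most twice. Its second divided difference is thus continuous and nonzero on the connected set of triples $x<x'<x''$, and so has constant sign.
\end{proof}

\subsection{Proof of Theorem \ref{thm:char}}

(i) The ``if'' part holds because $\lambda>0$ and $\psi$ is onto. The ``only if'' part is Lemma \ref{lem:kor}(iv).

(ii) Rank affinity implies S$^*$ by \eqref{eq:transport}. Conversely, assume S$^*$ and let $v=1\{\eta\le t\}-P[\eta\le t]$. Then $v_1(y)$ is the covariance of two nonincreasing functions of $\eta$, so $v_1\ge0$. By (i),
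\[
\operatorname{Cov}\big(1\{\eta\le t\},\ F_0(y|\eta)-\lambda(y)F_1(\psi(y)|\eta)\big)=0\qquad\text{for all }t\text{ and }y.
\]
For each $y$, the second argument therefore equals its mean almost surely. The mean is $\mu(y)\equiv F_{Y_0}(y)-\lambda(y)F_{Y_1}(\psi(y))$, which is continuous. Taking rational $y$ and using continuity gives a single null set.

For uniqueness, any representation \eqref{eq:RA} implies \eqref{eq:transport} for $a$ and $b$. This forces $s_0=s_1\circ\psi$ and $\lambda=a_0/(a_1\circ\psi)$, which in turn determine $\mu$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:suff}}

Equation \eqref{eq:formula} says exactly that $g-m$ satisfies \eqref{eq:transport}.

\emph{Parts (a) and (b).} Here \eqref{eq:transport} holds for all contrasts, including $g-m$, and on the given plane. It remains to identify $\psi$ and $\lambda$. Fix $y$. Since the plane has dimension two, it contains $v\ne0$ with $v_0(y)=0$. By \eqref{eq:transport}, $\psi$ maps the zeros of $v_0$ onto the finitely many zeros of $v_1$, preserving their order. Thus, if $y$ is the $i$th zero of $v_0$, then $\psi(y)$ is the $i$th zero of $v_1$. Both functions are observable, so $\psi$ is identified. For any fixed nonzero $v$ in the plane, $\lambda=v_0/(v_1\circ\psi)$ outside a finite set. Continuity determines $\lambda$ on that set.

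\emph{Part (c).} The contrasts $a,b,c$ are linearly independent and $\dim\V_1\le3$, so they span $\V_1$. Lemma \ref{lem:kor}(ii) applies to $g-m\in\V_1$. The functions $\psi$ and $\lambda$ are observable because $a,b\in\Cc$.

\emph{Part (d).} Conditions S$_1$ and S$_0$ imply that dominance is preserved both ways on $\Cc$. Let $g$ be feasible for $UB$ and $g'$ for $LB$. For $v\in\W$, put $\mu_v\equiv v_0-\lambda\cdot(v_1\circ\psi)$.

Apply Lemma \ref{lem:kor}(iii) to $r=g-m$. If $w\in\mathcal E$ and $w_1\le r_1$, then $g-w$ is feasible for $UB$. Therefore
\[
UB\le g_0-\lambda\cdot(r_1\circ\psi)=\mu_g+\lambda\cdot(m_1\circ\psi).
\]
The same argument with $r=m-g'$ and the candidates $g'+w$ gives $LB\ge\mu_{g'}+\lambda\cdot(m_1\circ\psi)$. Now $g-g'\in\Cc$ and $(g-g')_1\ge0$, so $\mu_g=\mu_{g'}$ by Lemma \ref{lem:kor}(iv). Since $LB\le m_0\le UB$, all these inequalities are equalities. \hfill$\square$

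\subsection{Proof of Theorem \ref{thm:ladder}}

Throughout, $a=\pm(e^2-e^1)$, with the sign chosen so that $a_1>0$. Wherever $a$ is used, the maintained condition gives $a_0\ge0$, so Lemma \ref{lem:reg} applies.

\emph{Sufficiency.} Under rank similarity, $F_0^1=F_1^1\circ\psi$. Both CDFs are observable and strictly increasing, so $\psi$ and $m_0=m_1\circ\psi$ are identified. Under rank linearity with $L\ge3$, $\spn(e^1,e^2)$ is a finitely crossing plane, and Theorem \ref{thm:suff}(a) applies. Under S$^*$ or rank affinity with $L\ge4$, keep $z_1,\dots,z_4$ and apply part (c) with $(a,e^3-e^1,e^0-e^1)$. This identifies $F_{Y_0}$, and hence $m_0$. In the last row, apply part (d) with $(a,e^3-e^1,e^4-e^1)$.

\emph{Necessity.} Any list of group CDFs defines a DGP as follows. Keep the selection rule, give each type the CDFs of its group, and draw $Y_0$ and $Y_1$ independently given $\eta$, with $Z$ independent of all three. The law of $(Y,D,Z)$ does not involve $F_0^0$ or $F_1^L$, while $m_0$ puts positive weight on $F_0^0$. It therefore suffices to change $F_0^0$, and possibly $F_1^L$, while retaining the condition. We use perturbations that vanish outside a compact subset of $\Y_d$ and tend to zero in $C^1$ as $\varepsilon\downarrow0$. For small $\varepsilon$ they yield CDFs with positive continuous densities. A \emph{bump} in an open interval $I$ is a nonzero smooth function $\beta$ with $0\le\beta\le1$ and compact support in $I$.

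\emph{Case 1: rank linearity with $L=2$.} Let $s_d=F_d^0/F_d^1$. It is $C^1$, and it is strictly monotone by Lemma \ref{lem:reg}. Its derivative is therefore nonzero on a dense open set. Since $s_0=s_1\circ\psi$ and $\psi$ is a homeomorphism, there is an open interval $I$ on which $\psi$ is $C^1$ with $\psi'\ne0$. For a bump $\beta$ in $I$, set
\[
\psi_\varepsilon=\psi+\varepsilon\beta,\qquad\lambda_\varepsilon=F_0^1/(F_1^1\circ\psi_\varepsilon),\qquad\mu_\varepsilon=0 .
\]
For small $\varepsilon$, $\psi_\varepsilon$ is a homeomorphism with the same orientation as $\psi$. Replace $F_0^0$ and $F_1^L$, respectively, by
\begin{equation}
\mu_\varepsilon+\lambda_\varepsilon\cdot(F_1^0\circ\psi_\varepsilon)\qquad\text{and}\qquad\frac{F_0^L-\mu_\varepsilon}{\lambda_\varepsilon}\circ\psi_\varepsilon^{-1}.\label{eq:replace}
\end{equation}
These are perturbations of the required kind, and every group now satisfies \eqref{eq:RA} with $(\psi_\varepsilon,\lambda_\varepsilon,\mu_\varepsilon)$. The new $F_0^0$ equals $F_0^1\cdot(s_1\circ\psi_\varepsilon)$. It differs from the old one wherever $\beta\ne0$.

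\emph{Case 2: S$^*$ or rank affinity with $L\in\{2,3\}$.} Let $b=e^0-e^1$ and, if $L=3$, $c=e^3-e^1$. Together with $a$, these span the contrasts among all groups. By Lemma \ref{lem:kor}(i)--(ii), all groups satisfy \eqref{eq:RA} with $\psi=s_1^{-1}\circ s_0$, where $s_d=b_d/a_d$. Choose $I$, $\beta$ and $\psi_\varepsilon$ as in Case 1, and set
\[
\lambda_\varepsilon=a_0/(a_1\circ\psi_\varepsilon),\qquad\mu_\varepsilon=F_0^1-\lambda_\varepsilon\cdot(F_1^1\circ\psi_\varepsilon).
\]
Groups $1$ and $2$ satisfy \eqref{eq:RA} with the new functions. After the replacement \eqref{eq:replace}, so do all groups. The new DGP thus satisfies rank affinity and S$^*$. Its $F_0^0$ equals $F_0^1+a_0\cdot(s_1\circ\psi_\varepsilon)$, which differs from the old one wherever $\beta\ne0$.

\emph{Case 3: S$_1$ and S$_0$ with $L\le4$.} We first find an open interval $I\subset\Y_0$, points $u_i\in\Y_1$, and functions $\pi_i\in\{v_0:v\in\Cc\}$ that are positive on $I$, such that
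\begin{equation}
v_0=\sum_{i=1}^{L-2}v_1(u_i)\,\pi_i\qquad\text{for all }v\in\Cc.\label{eq:quad}
\end{equation}
If $L=2$, then $\Cc=\{0\}$ and the sum is empty. If $L=3$, take any $u_1$ and $\pi_1=a_0/a_1(u_1)$. In both cases let $I=\Y_0$. If $L=4$, let $b=e^3-e^1$ and apply Lemma \ref{lem:kor}(i). Take $x_1<x_2$ in $J$, $u_i=s_1^{-1}(x_i)$, $I=s_0^{-1}((x_1,x_2))$, and
\[
\pi_1=\frac{x_2a_0-b_0}{(x_2-x_1)a_1(u_1)},\qquad\pi_2=\frac{b_0-x_1a_0}{(x_2-x_1)a_1(u_2)}.
\]
Substitution verifies \eqref{eq:quad} for $a$ and $b$, which span $\Cc$.

Let $r=e^0-e^1$, so that $\V_1=\Cc+\spn(r)$, and let $Q=\sum_ir_1(u_i)\pi_i-r_0$. This is a combination of at most four group CDFs with coefficient $-1$ on $F_0^0$. It therefore has finitely many zeros. Replace $F_0^0$ by $F_0^0+\varepsilon\beta Q$, where $\beta$ is a bump in $I$. For every $v\in\V_1$, the function $v_0$ becomes
\[
(1-\varepsilon\beta)v_0+\varepsilon\beta\sum_iv_1(u_i)\pi_i,
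\]
as one checks for $r$ and, by \eqref{eq:quad}, on $\Cc$. If $v_1\ge0$, both terms are nonnegative. So S$_1$ still holds. Condition S$_0$ does not involve group $0$ and is unaffected.

\emph{Case 4: S$_1$ and S$_0$ with an infeasible program.} Any $v\in\V_1$ with a negative coefficient on $e^0$ is a positive multiple of $g-m$ for some $g\in\Gamma$. If the program for $UB$ is infeasible, no such $v$ has $v_1\ge0$. Replacing $F_0^0$ by $F_0^0+\varepsilon\beta$, for any bump $\beta$, then preserves S$_1$ and S$_0$. If the program for $LB$ is infeasible, use $F_0^0-\varepsilon\beta$ instead. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:rate}}

Constants do not depend on $n$, $\delta$ or the design. Take $\delta_0\le t_1-t_0$.

\emph{Upper bound.} Constants in this part are also uniform over $\mathcal P_k$. Let $\zeta\equiv\max_\ell\sup_\vartheta|\hat R_\ell-R_\ell|$. The Dvoretzky--Kiefer--Wolfowitz inequality states that $P[\sup|\hat F-F|>x]\le2e^{-2nx^2}$ for an empirical CDF $\hat F$ \citep{M90}. It gives $E[\zeta]\le Cn^{-1/2}$. Write $\vartheta^\circ=(\theta^\circ,\mu^\circ,\lambda^\circ,u^\circ)$, and let $\hat\vartheta$ be the minimizer. Since $R_\ell(\vartheta^\circ)=0$, we have $|R_\ell(\hat\vartheta)|\le2\zeta$ and $R_\ell(\hat\vartheta)=\Psi(p_\ell)$, where
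\[
\Psi(p)\equiv\int_0^p\{\hat\lambda F_1(\hat u|t)-\lambda^\circ F_1(u^\circ|t)\}dt+(\hat\mu-\mu^\circ)p-(\hat\theta-\theta^\circ).
\]
For $1\le j\le k+1$, the derivative bounds give $|\Psi^{(j)}|\le C\|\hat\vartheta-\vartheta^\circ\|$ on $[t_0,t_1]$. For $0\le j\le k$, the $j$th finite difference of $\Psi$ at the first $j+1$ design points equals $(\delta/k)^j\Psi^{(j)}(\xi_j)$ for some $\xi_j\in[t_0,t_0+\delta]$. Its absolute value is at most $2^{j+1}\zeta$. Moving from $\xi_j$ to $t_0$, we obtain
\begin{equation}
\nu\equiv\max_{0\le j\le k}|\Psi^{(j)}(t_0)|\le C\zeta\delta^{-k}+C\delta\|\hat\vartheta-\vartheta^\circ\|.\label{eq:jet}
\end{equation}

We next show that $\|\hat\vartheta-\vartheta^\circ\|\le C\nu$. If $k=1$, then $\Psi'(t_0)=\sigma_1(\hat u)-\sigma_1(u^\circ)$. If $k\ge2$, then
\begin{align*}
\Psi^{(k)}(t_0)-\sigma_k(u^\circ)\Psi^{(k-1)}(t_0)&=\hat\lambda G_{k-2}(\hat u)\{\sigma_k(\hat u)-\sigma_k(u^\circ)\},\\
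\Psi^{(k-1)}(t_0)&=\hat\lambda G_{k-2}(\hat u)-\lambda^\circ G_{k-2}(u^\circ).
\end{align*}
The lower bounds on $\hat\lambda$, $|G_{k-2}|$ and $|\sigma_k'|$ give $|\hat u-u^\circ|\le C\nu$, and then $|\hat\lambda-\lambda^\circ|\le C\nu$. If $k=3$, the expression for $\Psi'(t_0)$ gives $|\hat\mu-\mu^\circ|\le C\nu$. The expression for $\Psi(t_0)$ and the Lipschitz bound on $A$ then give $|\hat\theta-\theta^\circ|\le C\nu$.

For small $\delta_0$, the last term of \eqref{eq:jet} can therefore be absorbed on the left, and $|\hat\theta-\theta^\circ|\le C\zeta\delta^{-k}$. Take expectations, and note that $|\hat\theta-\theta^\circ|\le1$.

\emph{Lower bound.} We use Le Cam's two-point method \citep[Ch.~2]{T09}. Take the pair in Assumption N and write $F=F_1$, so that $F_0(y|t)=F(\psi(y)|t)$. Let $\beta$ be a bump in the interior of $K$ with $\beta(u^\circ)=1$, and let $\phi_\varepsilon(u)=u+\varepsilon\beta(u)$. On $K$, set
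\[
\lambda_\varepsilon=\frac{G_{k-2}}{G_{k-2}\circ\phi_\varepsilon},\qquad
\mu_\varepsilon=1\{k=3\}\big\{G_0-\lambda_\varepsilon\cdot(G_0\circ\phi_\varepsilon)\big\}.
\]
Outside $K$, set $(\lambda_\varepsilon,\mu_\varepsilon)=(1,0)$. For small $\varepsilon>0$, the map $T_\varepsilon H\equiv\mu_\varepsilon+\lambda_\varepsilon\cdot(H\circ\phi_\varepsilon)$ is invertible. Let $\Delta_\varepsilon(\cdot|t)\equiv T_\varepsilon F(\cdot|t)-F(\cdot|t)$. This function is smooth in $(\varepsilon,u,t)$, and it vanishes when $\varepsilon=0$ or $u\notin\operatorname{supp}\beta$. By construction, $\partial_t^j\Delta_\varepsilon(\cdot|t_0)=0$ for $0\le j\le k-2$. Taylor's theorem gives
\begin{equation}
|\partial_u\Delta_\varepsilon(u|t)|\le C\varepsilon|t-t_0|^{k-1}.\label{eq:flat}
\end{equation}

Let $\omega$ be a smooth probability density with compact support in $(t_1,1)$. Define
\begin{gather*}
H_\varepsilon(\cdot|t)=T_\varepsilon F(\cdot|t)-\omega(t)\int_{t_0}^1\Delta_\varepsilon(\cdot|s)ds,\\
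F_0^\varepsilon(\cdot|t)=H_\varepsilon(\psi(\cdot)|t),\qquad F_1^\varepsilon(\cdot|t)=T_\varepsilon^{-1}H_\varepsilon(\cdot|t).
\end{gather*}
Both $H_\varepsilon(\cdot|t)$ and $F_1^\varepsilon(\cdot|t)$ agree with $F(\cdot|t)$ outside $\operatorname{supp}\beta$. They converge to it in $C^1(K)$, uniformly in $t$. Since $\partial_uF>0$ on $K\times[0,1]$, they are CDFs for small $\varepsilon$. The pair $(F_0^\varepsilon,F_1^\varepsilon)$ satisfies model $k$ with the functions $(\phi_\varepsilon\circ\psi,\lambda_\varepsilon\circ\psi,\mu_\varepsilon\circ\psi)$. Moreover, $F_1^\varepsilon=F$ for $t\le t_1$. So the pair belongs to $\mathcal P_k$ for small $\varepsilon$. The target changes by
\[
\int_0^{t_0}\Delta_\varepsilon(u^\circ|t)dt=t_0\,(T_\varepsilon A-A)(u^\circ)=t_0G_{k-2}(u^\circ)\{\rho_k(u^\circ+\varepsilon)-\rho_k(u^\circ)\},
\]
which is at least $c\varepsilon$ in absolute value.

Now condition on a propensity score $p\in[t_0,t_0+\delta]$. The law of the data on $\{D=1\}$ is unchanged. The function $P[\psi(Y)\le u,D=0|p(Z)=p]$ changes by
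\[
\int_p^1\Delta_\varepsilon(u|t)dt-\int_{t_0}^1\Delta_\varepsilon(u|t)dt=-\int_{t_0}^p\Delta_\varepsilon(u|t)dt.
\]
By \eqref{eq:flat}, its density changes by at most $C\varepsilon\delta^k$, and only on $K$. There the original density is at least $\int_{t_1}^1\partial_uF(u|t)dt\ge c$. For every design, the $\chi^2$ divergence between the laws of one observation is thus at most $C\varepsilon^2\delta^{2k}$.

Take $\varepsilon=\varepsilon_0\min\{1,n^{-1/2}\delta^{-k}\}$ with $\varepsilon_0$ small. The divergence between the two samples is at most $\exp(C\varepsilon_0^2)-1\le1$, so their total variation distance is at most $1/2$. The expected absolute errors of any estimator at the two pairs then sum to at least $c\varepsilon/2$. \hfill$\square$

\end{document}
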